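\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\Large\bf A Short Proof of the Regret Bounds for\\
Episodic Risk-Sensitive Linear Quadratic Regulator
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Xu, Gao and He studied how to learn a finite-horizon risk-sensitive linear quadratic regulator over $N$ episodes. Their main theorem bounds the regret of a greedy least-squares algorithm by $O(\log N\log\log N)$ when the system is identifiable. We give a short, elementary proof of the stronger bound $O(\log N+\log(1/\delta))$, valid with probability $1-\delta$ for all $N$ at once. The proof rests on the formula for a Gaussian integral, Jensen's inequality and Taylor's theorem. It needs no Riccati perturbation bounds, no formula for the performance loss and no concentration inequality for the sample covariance matrix. The same argument gives their $\widetilde{O}(\sqrt N)$ bound for an algorithm with exploration noise. The original proofs use conditions that the printed theorems omit. We state these conditions and show by example that the theorems fail without them.
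\end{abstract}

\section{Introduction}

Most of reinforcement learning (RL) judges a policy by its expected cost, which ignores how much the cost fluctuates. A classical model that accounts for this risk is the Linear Exponential-of-Quadratic Regulator (LEQR) of \citet{jacobson1973}. It keeps the linear dynamics, Gaussian noise and quadratic costs of the linear quadratic regulator (LQR), and replaces the mean of the total cost by the logarithm of an exponential moment.

This paper concerns an agent who controls such a system for $N$ episodes without knowing the system matrices. For risk-neutral LQR in continuous time, \citet{basei2022} showed that greedy least squares has regret $O(\log N\log\log N)$ if the optimal controller excites the system enough to identify it. \citet{xu2025} obtained this rate for discrete-time LEQR. They also obtained the rate $\widetilde O(\sqrt N)$ without identifiability, by adding exploration noise. Theirs are the only earlier proofs of these two bounds that we know of. We give a much shorter analysis of the same algorithms.

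\begin{itemize}
\item Theorem~\ref{thm:log} shows that the greedy algorithm has regret $O(\log N+\log(1/\delta))$ with probability $1-\delta$. This implies the bound in Theorem~1 of \citet{xu2025} and removes its factor $\log\log N$.
\item Theorem~\ref{thm:sqrt} derives the $O(\sqrt N\log(N/\delta))$ bound of their Theorem~2 from the same two propositions.
\end{itemize}

Read literally, the two original statements are false (Appendix~\ref{app:examples}), so we prove them under the conditions on which their original proofs rely. For the first, identifiability must be taken in the covariance form that \citet{xu2025} give as equivalent to their assumption, and the initial controller must have finite cost. For the second, the policies played must have bounded cost.

The original analysis has three long parts: concentration of the sample matrices in the least-squares formula, a recursive perturbation analysis of the Riccati equation, and a recursive formula for the performance loss. The first and third are done separately for each algorithm. We replace the first part by a single exponential moment bound that serves both algorithms. To get it, we bound the likelihood ratio at a fixed parameter and then integrate over the parameter. We replace the other two parts by the observation that the LEQR cost of a linear policy is one Gaussian integral. The cost is therefore finite on an open set and smooth there, so it grows at most quadratically near its minimum.

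Both ideas have precedents. Taylor expansion at the optimal controller is a familiar explanation of the efficiency of certainty equivalence in risk-neutral control; see \citet{mania2019}, \citet{matni2019} and \citet{wagenmaker2021}. In that setting, \citet{wang2025} prove polylogarithmic expected regret for smooth nonlinear systems with a different algorithm. Analyzing an estimator through fractional moments of the likelihood ratio goes back at least to \citet{ibragimov1981}; see also \citet{zhang2006}. \citet{ziemann2024} used this approach to avoid the sample covariance matrix in linear autoregression, and \citet{shekhtman2025} developed it for many trajectories. Averaging over a small neighborhood of the estimator is a PAC-Bayesian device, as in \citet{audibert2011}. Our induction over epochs follows \citet{basei2022}. The only outside result we use is Jacobson's solution of LEQR for a known system, which we state next.

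\section{Problem Formulation}

Throughout, $\Vert\cdot\Vert$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\op{\cdot}$ is the spectral norm.

\subsection{The LEQR problem}

The state $x_t\in\R^n$ starts from a fixed $x_0$ and responds to controls $u_t\in\R^m$ according to
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t=\theta^\top z_t+w_t,\qquad t=0,\dots,T-1.
\end{equation}
Here $\theta=[A\ B]^\top$, $z_t=[x_t^\top\ u_t^\top]^\top$, and the $w_t$ are independent $\mathcal N(0,I_n)$ vectors. Given $Q,Q_T\succeq0$, $R\succ0$ and $\gamma>0$, the cost of a policy $\pi$ is
\[
J^\pi=\frac1\gamma\log\E\exp\left(\frac\gamma2\left(\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_Tx_T\right)\right)\in[0,\infty],
\]
and $J^\star=\inf_\pi J^\pi$. The Riccati equation starts from $P_T=Q_T$ and reads
\begin{equation}\label{eq:riccati}
\begin{aligned}
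\tP_{t+1}&=(I-\gamma P_{t+1})^{-1}P_{t+1},\\
K_t&=-(R+B^\top\tP_{t+1}B)^{-1}B^\top\tP_{t+1}A,\\
P_t&=Q+K_t^\top RK_t+(A+BK_t)^\top\tP_{t+1}(A+BK_t).
\end{aligned}
\end{equation}
We call $\vartheta\in\R^{(n+m)\times n}$ \emph{admissible} if \eqref{eq:riccati}, run with $\vartheta$ in place of $\theta$, gives $\gamma P_t\prec I$ for $t=1,\dots,T$. We then write $K_t(\vartheta)$ for the resulting gains. Each step of \eqref{eq:riccati} is a rational map and the inequalities are strict. Hence the admissible set is open, and $K_t(\cdot)$ is smooth on it.

As in \citet{xu2025}, the true parameter $\theta$ is assumed admissible. \citet{jacobson1973} proved that $J^\star$ is then finite and is attained by $u_t=K_t(\theta)x_t$.

\subsection{Finite-horizon Episodic RL in LEQR}

The agent does not know $\theta$. In episode $i$ it chooses a policy $\pi^i$ from the earlier data and runs \eqref{eq:system} from $x_0$ with fresh noise. Its regret is
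\[
\Regret(N)=\sum_{i=1}^N\big(J^{\pi^i}-J^\star\big).
\]
Both algorithms use policies of the following form. For admissible $\vartheta$ and $\sigma\in\R$, let $\pi(\vartheta,\sigma)$ be the policy $u_t=K_t(\vartheta)x_t+\sigma g_t$, where the $g_t$ are fresh independent $\mathcal N(0,I_m)$ vectors. Its loss on the true system is
\[
\Gap(\vartheta,\sigma)=J^{\pi(\vartheta,\sigma)}-J^\star .
\]
Both algorithms also use regularized least squares. From $M$ episodes and a parameter $\lambda>0$, the estimate is
\begin{equation}\label{eq:ls}
\hat\theta=\Big(\lambda I+\sum_{i,t}z_t^iz_t^{i\top}\Big)^{-1}\sum_{i,t}z_t^ix_{t+1}^{i\top}
=\arg\min_\vartheta\Big\{\lambda\Vert\vartheta\Vert^2+\sum_{i,t}\Vert x_{t+1}^i-\vartheta^\top z_t^i\Vert^2\Big\},
\end{equation}
where the sums run over $1\le i\le M$ and $0\le t\le T-1$.

\section{A logarithmic regret bound}

\subsection{A Least-Squares Greedy Algorithm}

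\textbf{Algorithm 1} \citep{xu2025}. The inputs are an initial guess $\theta^1$ and a positive integer $m_1$. In epoch $l=1,2,\dots$, play $\pi(\theta^l,0)$ for $m_l=2^{l-1}m_1$ episodes. Then let $\theta^{l+1}$ be the estimate \eqref{eq:ls} from these $m_l$ episodes, with $\lambda=1$.

\medskip
Episode $N$ belongs to epoch $L=\lceil\log_2(N/m_1+1)\rceil$.

\subsection{Logarithmic Regret}

Under the policy $\pi(\vartheta,0)$, put
\[
\Sigma(\vartheta)=\E\sum_{t=0}^{T-1}z_tz_t^\top
=\sum_{t=0}^{T-1}\begin{bmatrix}I\\K_t(\vartheta)\end{bmatrix}\E[x_tx_t^\top]\begin{bmatrix}I\\K_t(\vartheta)\end{bmatrix}^\top .
\]
This matrix is continuous in $\vartheta$.

\begin{assumption}\label{as:id}
The initial guess $\theta^1$ is admissible, $\Sigma(\theta)\succ0$ and $\Sigma(\theta^1)\succ0$.
\end{assumption}

\citet[Section 3.2]{xu2025} state identifiability as a rank condition: no $v\ne0$ satisfies $[I\ K_t^\top]v=0$ for all $t=0,\dots,T-1$. They present it as equivalent to $\Sigma\succ0$, which is the form their proof uses. Since $\E[x_tx_t^\top]\succeq I$ for $t\ge1$, the rank condition over $t=1,\dots,T-1$ does imply $\Sigma\succ0$. At $t=0$, however, $x_0x_0^\top$ can be singular. The equivalence can then fail, and the regret can be linear (Example~\ref{ex:rank}).

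\begin{theorem}\label{thm:log}
Under Assumption~\ref{as:id}, there are constants $\mathcal C_0,\mathcal C_1$, depending only on the LEQR model and $\theta^1$, with the following property. Let $\delta\in(0,3/\pi^2)$ and $m_1\ge\mathcal C_0\log(1/\delta)$. With probability at least $1-\delta$, every estimate of Algorithm~1 is admissible, and for all $N$,
\begin{equation}\label{eq:main}
\Regret(N)\le m_1\Gap(\theta^1,0)+\mathcal C_1\big(L+\log(1/\delta)\big).
\end{equation}
\end{theorem}

The first term in \eqref{eq:main} is exactly the regret of the first epoch. Any finite bound therefore requires $\Gap(\theta^1,0)<\infty$, which is not automatic (Example~\ref{ex:infinite}). When it holds, take $m_1=\lceil\mathcal C_0\log(1/\delta)\rceil$. With $\mathcal C=\mathcal C_1+(\mathcal C_0+1)\Gap(\theta^1,0)$, we get
\begin{equation}\label{eq:original}
\Regret(N)\le\mathcal C\big(L+\log(1/\delta)\big)
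\le\mathcal C\left(\sum_{t=0}^{T-1}\psi_t\right)\left[L\log\frac{m+n}{\sqrt\delta}+L\log L\right].
\end{equation}
The $\psi_t$ are the positive model constants recalled in Appendix~\ref{app:constants}, and the second inequality uses only $\sum_t\psi_t\ge2$ and $m+n\ge2$. The right-hand side is the bound of \citet[Theorem 1]{xu2025}, asserted there with the smaller probability $1-\pi^2\delta/3$. Appendix~\ref{app:constants} shows in addition that $\mathcal C_1$ can be taken to be an explicit multiple of $\sum_t\psi_t$.

\subsection{Proof Sketch of Theorem~\ref{thm:log}}

Appendix~\ref{app:log} carries out the following three steps in full.

\textbf{Step 1:} The quantity $m_l\min\{1,\Vert\theta^{l+1}-\theta\Vert^2\}$ has a bounded exponential moment (Proposition~\ref{prop:est}).

\textbf{Step 2:} Near $\theta$, the loss is at most quadratic in the estimation error (Proposition~\ref{prop:gap}).

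\textbf{Step 3:} Markov's inequality bounds the partial sums of the quantities in Step~1. This keeps the estimates near $\theta$ and, by Step~2, also bounds the regret.

\section{A square-root regret bound}

\subsection{A Least-Squares-Based Algorithm with Exploration Noise}

\textbf{Algorithm 2} \citep{xu2025}. The inputs are $\theta^1$ and $\lambda>0$. In episode $k=1,2,\dots$, play $\pi(\theta^k,\sigma_k)$ with $\sigma_k=k^{-1/4}$. Then let $\theta^{k+1}$ be the estimate \eqref{eq:ls} from all $k$ episodes so far.

\subsection{Square-root Regret}

This algorithm acts on its estimates from the second episode on. With a fixed positive probability it may therefore play a policy of infinite cost (Example~\ref{ex:infinite}). \citet[Appendix B.4]{xu2025} keep the losses bounded by assuming, within their proof, a bound on the estimation error and the noise level in every episode. We impose bounded loss directly. Fix any $G>0$, and call episode $k$ \emph{good} if $\theta^k$ is admissible and $\Gap(\theta^k,\sigma_k)\le G$.

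\begin{theorem}\label{thm:sqrt}
There is a constant $\widetilde{\mathcal C}$, depending only on the LEQR model, $\lambda$ and $G$, with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~2 satisfies
\[
\Regret(N)\le\widetilde{\mathcal C}\sqrt N\log(eN/\delta)
\]
for every $N$ such that the first $N$ episodes are good.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:sqrt}}

In each of the first $k$ episodes, the noise gives every direction a second moment of order at least $k^{-1/2}$. Proposition~\ref{prop:est} turns this into a squared estimation error of order $k^{-1/2}\log(ek/\delta)$. Proposition~\ref{prop:gap} gives a loss of the same order, and we sum over $k$. Appendix~\ref{app:sqrt} has the details.

\section{Conclusion and Future Work}

Both regret bounds for episodic LEQR follow from one exponential moment bound for least squares and from the smoothness of the cost. Risk sensitivity enters only through the latter. Two questions remain. Our argument does not quantify the neighborhood on which the cost is nearly quadratic, so the constant $\mathcal C_0$ is not explicit, as is also the case in the original proof. It would also be useful to know how much prior information an agent needs in order never to play a policy of infinite cost.

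\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2011)]{audibert2011}
Audibert, J.-Y. and Catoni, O. (2011).
Robust linear least squares regression.
\emph{The Annals of Statistics}, 39(5):2766--2794.

\bibitem[Basei et~al.(2022)]{basei2022}
Basei, M., Guo, X., Hu, A., and Zhang, Y. (2022).
Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon.
\emph{Journal of Machine Learning Research}, 23. arXiv:2006.15316.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Jacobson(1973)]{jacobson1973}
Jacobson, D. (1973).
Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games.
\emph{IEEE Transactions on Automatic Control}, 18(2):124--131.

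\bibitem[Mania et~al.(2019)]{mania2019}
Mania, H., Tu, S., and Recht, B. (2019).
Certainty equivalence is efficient for linear quadratic control.
\emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Matni et~al.(2019)]{matni2019}
Matni, N., Proutiere, A., Rantzer, A., and Tu, S. (2019).
From self-tuning regulators to reinforcement learning and back again.
arXiv:1906.11392.

\bibitem[Shekhtman et~al.(2025)]{shekhtman2025}
Shekhtman, E., Zhou, Y., Ziemann, I., Matni, N., and Tu, S. (2025).
Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization.
arXiv:2510.06434.

\bibitem[Wagenmaker et~al.(2021)]{wagenmaker2021}
Wagenmaker, A., Simchowitz, M., and Jamieson, K. (2021).
Task-optimal exploration in linear dynamical systems.
In \emph{International Conference on Machine Learning}.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, J., Lee, B.~D., Ziemann, I., and Matni, N. (2025).
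Logarithmic regret for nonlinear control.
arXiv:2501.10261.

\bibitem[Xu et~al.(2025)]{xu2025}
Xu, W., Gao, X., and He, X. (2025).
Regret bounds for episodic risk-sensitive linear quadratic regulator.
In \emph{International Conference on Learning Representations}. Section numbers refer to arXiv:2406.05366.

\bibitem[Zhang(2006)]{zhang2006}
Zhang, T. (2006).
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation.
\emph{The Annals of Statistics}, 34(5):2180--2210.

\bibitem[Ziemann(2024)]{ziemann2024}
Ziemann, I. (2024).
A short information-theoretic analysis of linear auto-regressive learning.
arXiv:2409.06437.

\end{thebibliography}

\newpage
\appendix

\section{Regret Analysis for the Least-Squares Greedy Algorithm}\label{app:log}

\subsection{Bounds for the Estimation Error of System Matrices}

Consider $M$ episodes in which $u_t^i=K_t^ix_t^i+\sigma_ig_t^i$, where the gains $K_t^i$ and the number $\sigma_i$ are determined by the episodes before $i$. Let $\E_i$ and $\Var_i$ denote expectation and variance given those episodes. Put $\Sigma_i=\E_i\sum_tz_t^iz_t^{i\top}$ and $d=n(n+m)$.

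\begin{proposition}\label{prop:est}
Suppose that $\Sigma_i\succeq\mu I$ and $\tr\Sigma_i\le b$ almost surely for all $i$, where $\mu>0$ and $b\ge1$. Let $\nu=\mu/(384b)$. Then the estimate \eqref{eq:ls} satisfies
\[
\E\exp\Big(\nu M\min\{1,\Vert\hat\theta-\theta\Vert^2\}\Big)\le e^{1+\lambda\Vert\theta\Vert^2}(d/\nu)^{d/2}.
\]
\end{proposition}

The proof uses the following standard Gaussian integral.

\begin{lemma}\label{lem:gauss}
Let $\xi=c+\beta^\top\eta+\eta^\top W\eta$, where $\eta$ is a standard Gaussian vector and $W$ is symmetric.
\begin{enumerate}
\item[(a)] $\E e^\xi$ is finite if and only if $2W\prec I$, and then
\[
\log\E e^\xi=c+\tfrac12\beta^\top(I-2W)^{-1}\beta-\tfrac12\log\det(I-2W).
\]
\item[(b)] If $\Var\xi\le1/8$, then $\log\E e^\xi\le\E\xi+\Var\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate $\eta$ so that $W=\operatorname{diag}(\alpha_j)$. Completing the square in each coordinate gives (a). For (b), we have $\E\xi=c+\sum_j\alpha_j$ and $\Var\xi=\sum_j(2\alpha_j^2+\beta_j^2)$, so $|\alpha_j|\le1/4$. In this range $\beta_j^2/(2-4\alpha_j)\le\beta_j^2$ and $-\frac12\log(1-2\alpha_j)\le\alpha_j+2\alpha_j^2$. Insert these bounds in (a).
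\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
For $H\in\R^{(n+m)\times n}$, put
\[
\ell_i=\sum_tw_t^{i\top}H^\top z_t^i,\qquad
q_i=\sum_t\Vert H^\top z_t^i\Vert^2,\qquad
r_i=\sum_t\Vert z_t^i\Vert^2 .
\]
The log-likelihood ratio of $\theta+H$ to $\theta$ is the concave quadratic function $f(H)=\sum_i(\ell_i-q_i/2)$. We also use the slightly larger function
\[
F(H)=\sum_iF_i,\qquad F_i=\ell_i-\frac{q_i}2+\frac{r_i}{2M}.
\]

\emph{A fixed parameter.} Let $\Vert H\Vert\le2$ and $p_i=\E_iq_i=\tr(H^\top\Sigma_iH)$, so that $\mu\Vert H\Vert^2\le p_i\le4b$. The terms of $\ell_i$ are martingale differences, so $\E_i\ell_i=0$ and $\E_i\ell_i^2=p_i$. Given the earlier episodes, each $z_t^i$ is affine in the Gaussian noise of episode $i$. Every Gaussian variable $y$, centered or not, has $\E y^4\le3(\E y^2)^2$. Minkowski's inequality therefore gives $\E_iq_i^2\le3p_i^2$ and $\E_ir_i^2\le3b^2$. Hence
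\[
\E_iF_i\le\frac12\Big(\frac bM-p_i\Big),\qquad
\Var_iF_i\le3\Big(p_i+\frac{3p_i^2}4+\frac{3b^2}{4M^2}\Big)\le12b\Big(p_i+\frac bM\Big).
\]
Take $a=1/(48b)$. Then $\Var_i(aF_i)\le\frac a4(p_i+b/M)\le\frac18$, and $F_i$ is quadratic in the noise. Lemma~\ref{lem:gauss}(b) yields
\[
\log\E_ie^{aF_i}\le\frac{3ab}{4M}-\frac{ap_i}4\le\frac1M-2\nu\Vert H\Vert^2 .
\]
Conditioning on one episode after another, we obtain
\begin{equation}\label{eq:fixed}
\E e^{aF(H)}\le e^{1-2\nu M\Vert H\Vert^2}\qquad\text{for }\Vert H\Vert\le2.
\end{equation}

\emph{The estimated parameter.} Comparing the objective in \eqref{eq:ls} at $\hat\theta$ and at $\theta$ gives $f(\hat\theta-\theta)\ge-\lambda\Vert\theta\Vert^2/2$. Since $f$ is concave and $f(0)=0$, the same lower bound holds at
\[
\Delta=\frac{\hat\theta-\theta}{\max\{1,\Vert\hat\theta-\theta\Vert\}}.
\]
Consider the cube with center $\Delta$ and side $2/\sqrt{dM}$. Its points $H=\Delta+h$ satisfy $\Vert h\Vert^2\le1/M$, and so $\Vert H\Vert\le2$. In $f(\Delta+h)$, the part linear in $h$ averages to zero over the cube, and the quadratic part is at least $-\sum_ir_i/(2M)$. Thus the average of $F$ over the cube is at least $f(\Delta)$. Likewise, the average of $\Vert H\Vert^2$ is at least $\Vert\Delta\Vert^2$. Jensen's inequality on the cube gives
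\[
\Big(\frac4{dM}\Big)^{d/2}e^{\nu M\Vert\Delta\Vert^2-a\lambda\Vert\theta\Vert^2/2}
\le\int_{\Vert H\Vert\le2}e^{aF(H)+\nu M\Vert H\Vert^2}\,\mathrm dH .
\]
By \eqref{eq:fixed}, the right-hand side has expectation at most $e\int e^{-\nu M\Vert H\Vert^2}\mathrm dH=e\,(\pi/(\nu M))^{d/2}$. The powers of $M$ cancel, and the claim follows from $\pi\le4$ and $a\le1$.
\end{proof}

\subsection{Suboptimality Gap Due to the Controller Mismatch}

\begin{proposition}\label{prop:gap}
There are $\rho\in(0,1)$ and $\kappa>0$ such that, whenever $\Vert\vartheta-\theta\Vert\le\rho$ and $|\sigma|\le\rho$, the parameter $\vartheta$ is admissible and
\[
\Gap(\vartheta,\sigma)\le\kappa\big(\Vert\vartheta-\theta\Vert^2+\sigma^2\big).
\]
\end{proposition}

\begin{proof}
Near $\theta$, every $\vartheta$ is admissible and the gains $K_t(\vartheta)$ are smooth. Stack all the $w_t$ and $g_t$ into a standard Gaussian vector $\eta$. Under $\pi(\vartheta,\sigma)$, the states and controls are affine in $\eta$, with coefficients that are polynomials in the gains and $\sigma$. The exponent in the definition of the cost thus has the form $c+\beta^\top\eta+\eta^\top W\eta$, where $c,\beta,W$ are smooth in $(\vartheta,\sigma)$.

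Since $J^\star<\infty$, Lemma~\ref{lem:gauss}(a) gives $2W\prec I$ at $(\theta,0)$, and hence on a neighborhood. By the formula in that lemma, $\Gap$ is finite and smooth there. It vanishes at $(\theta,0)$. So does its $\vartheta$-gradient, because $\Gap(\cdot,0)\ge0$. So does its $\sigma$-derivative, because $\Gap$ is even in $\sigma$. Taylor's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:logproof}

Let $\mu$ be half the smallest of the eigenvalues of $\Sigma(\theta)$ and $\Sigma(\theta^1)$, and let $b$ be one plus the larger of their traces. Decrease the radius $\rho$ of Proposition~\ref{prop:gap} until $\Sigma(\vartheta)\succeq\mu I$ and $\tr\Sigma(\vartheta)\le b$ on
\[
\Theta=\{\theta^1\}\cup\{\vartheta:\Vert\vartheta-\theta\Vert\le\rho\}.
\]
With $\nu=\mu/(384b)$, set
\[
\Lambda=1+\Vert\theta\Vert^2+\frac d2\log\frac d\nu,\qquad
\mathcal C_0=\frac{\Lambda+2}{\nu\rho^2},\qquad
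\mathcal C_1=\frac{2\kappa(\Lambda+1)}\nu .
\]

Define $X_l=\nu m_l\min\{1,\Vert\theta^{l+1}-\theta\Vert^2\}$ if $\theta^1,\dots,\theta^l\in\Theta$, and $X_l=0$ otherwise. By Proposition~\ref{prop:est}, the expectation of $e^{X_l}$ given the earlier epochs is at most $e^\Lambda$. Therefore $\E e^{X_1+\dots+X_j}\le e^{\Lambda j}$. By Markov's inequality, outside an event of probability at most $\sum_{j\ge1}\delta e^{-j}<\delta$,
\begin{equation}\label{eq:sums}
X_1+\dots+X_j\le(\Lambda+1)j+\log(1/\delta)\qquad\text{for all }j\ge1.
\end{equation}

Assume \eqref{eq:sums}. Since $j\le2^{j-1}$ and $\log(1/\delta)\ge1$, we have
\[
X_j\le2^{j-1}(\Lambda+2)\log(1/\delta)\le\nu m_j\rho^2 .
\]
As $\rho<1$, induction on $j$ shows that $\Vert\theta^{j+1}-\theta\Vert\le\rho$ for all $j\ge1$. Every estimate is thus admissible, and Proposition~\ref{prop:gap} bounds the regret in epoch $j+1$ by $2m_j\kappa\Vert\theta^{j+1}-\theta\Vert^2=2\kappa X_j/\nu$. Sum over $j<L$, use \eqref{eq:sums}, and add the regret of the first epoch. This gives \eqref{eq:main}. \qed

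\section{Regret Analysis of the Least-Squares-Based Algorithm with Exploration Noise}\label{app:sqrt}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Whether an episode is good is determined by the earlier episodes. For the analysis, let the algorithm play $u_t^k=\sigma_kg_t^k$ in every episode that is not good. This changes nothing before the first such episode. Below, $b$ and $C$ depend only on the model, $\lambda$ and $G$.

\emph{Bounds on $\Sigma_k$.} In a good episode, Jensen's inequality gives $\E_k\sum_tu_t^{k\top}Ru_t^k\le2(J^\star+G)$. In any other episode, $\E_k\sum_t\Vert u_t^k\Vert^2\le mT$. By \eqref{eq:system} and $R\succ0$, there is therefore $b\ge1$ with $\tr\Sigma_k\le b$ for all $k$.

Suppose $T\ge2$, and let $v=(v_1,v_2)\in\R^n\times\R^m$. Keeping only the contribution of $w_0^k$ and $g_1^k$ to the variance of $v^\top z_1^k$, we get
\[
v^\top\Sigma_kv\ge\Vert v_1+K_1^{k\top}v_2\Vert^2+\sigma_k^2\Vert v_2\Vert^2\ge\frac{\sigma_k^2}{3b}\Vert v\Vert^2 .
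\]
The last step holds because $\Vert K_1^k\Vert^2\le\E_k\Vert u_1^k\Vert^2\le b$, so that $\Vert v\Vert^2\le2\Vert v_1+K_1^{k\top}v_2\Vert^2+(2b+1)\Vert v_2\Vert^2$.

\emph{The regret.} Apply Proposition~\ref{prop:est} with $M=k$ and $\mu=1/(3b\sqrt k)$, and then Markov's inequality at level $\delta/(2k^2)$. With probability at least $1-\delta$,
\[
\min\{1,\Vert\theta^{k+1}-\theta\Vert^2\}\le\frac{C\log(ek/\delta)}{\sqrt k}\qquad\text{for all }k\ge1.
\]
In a good episode, use Proposition~\ref{prop:gap} if it applies and the bound $G$ if it does not. In both cases,
\[
\Gap(\theta^k,\sigma_k)\le\max\{\kappa,G/\rho^2\}\big(\min\{1,\Vert\theta^k-\theta\Vert^2\}+k^{-1/2}\big).
\]
Summing over $k\le N$ and using $\sum_{k\le N}k^{-1/2}\le2\sqrt N$ proves the theorem for $T\ge2$.

\emph{The case $T=1$.} Replace $A$ by $A\Pi$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(x_0)$. This affects neither the data nor the costs. The vectors $z_0^k$ and the columns of $\theta,\theta^2,\theta^3,\dots$ now lie in $E=\operatorname{span}(x_0)\times\R^m$. Proposition~\ref{prop:est} holds with $E$ in place of $\R^{n+m}$, by the same proof. For $v\in E$,
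\[
v^\top\Sigma_kv=(v_1^\top x_0+v_2^\top K_0^kx_0)^2+\sigma_k^2\Vert v_2\Vert^2\ge\sigma_k^2\Vert v\Vert^2/C,
\]
because $|v_1^\top x_0|=\Vert v_1\Vert\Vert x_0\Vert$ and $\Vert K_0^kx_0\Vert^2\le b$. The regret is then bounded as above.
\end{proof}

\section{Dependency of the regret bound on other parameters}\label{app:constants}

This appendix is not needed for the theorems or for \eqref{eq:original}. It shows that the short proof also retains the explicit factor $\sum_t\psi_t$ of the original bound. Let $\tG$ be one plus the largest spectral norm among $A,B,Q,Q_T,R$ and the matrices $P_t,\tP_t,K_t$ of the true system. \citet{xu2025} derive their constants under the conditions $R\succeq I$ and $\gamma\tG<1$, which we assume here only. They define
\begin{gather*}
\mathcal L=(1-\gamma\tG)^{-2},\qquad\mathcal V=2(\mathcal L+1)\tG^3,\qquad\psi_{T-1}=2\tG^3,\\
\psi_t=2\tG^3(10\mathcal V^2\mathcal L\tG^4)^{2(T-t-1)}+12\tG^4\psi_{t+1}.
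\end{gather*}

\begin{proposition}\label{prop:const}
With $\mu,b,\Lambda$ as in Appendix~\ref{app:logproof}, Theorem~\ref{thm:log} holds with
\[
\mathcal C_1=\frac{768\,b(\Lambda+1)}{\mu}\,\kappa_0,\qquad
\kappa_0=\mathcal V^2\big(\Vert x_0\Vert^2+n\sqrt{\mathcal L}\big)\sum_{t=0}^{T-1}\psi_t .
\]
\end{proposition}

\begin{proof}
It suffices to show that the Hessian of $\Gap(\cdot,0)$ at $\theta$ is at most $\kappa_0I$. We may then take $\kappa=\kappa_0$ for $\sigma=0$ after decreasing $\rho$, which affects only $\mathcal C_0$.

Put $S_t=(I-\gamma P_t)^{-1}$, $\Phi_t=A+BK_t$, $U_t=R+B^\top\tP_{t+1}B$ and $\tau=3\mathcal L\tG^4$. Then $\op{S_t}^2\le\mathcal L$, $\op{\Phi_t}\le\tG^2$ and $I\preceq U_t\preceq\tG^3I$. Fix a direction $\dot\theta=[\dot A\ \dot B]^\top$ of norm one, denote derivatives along it by dots, and let $Z_t=\dot A+\dot BK_t$, so that $\op{Z_t}\le\tG$. Differentiating \eqref{eq:riccati} and using $RK_t+B^\top\tP_{t+1}\Phi_t=0$ gives
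\begin{align*}
\dot P_t&=Z_t^\top\tP_{t+1}\Phi_t+\Phi_t^\top\tP_{t+1}Z_t+\Phi_t^\top S_{t+1}\dot P_{t+1}S_{t+1}\Phi_t,\\
-U_t\dot K_t&=\dot B^\top\tP_{t+1}\Phi_t+B^\top\tP_{t+1}Z_t+B^\top S_{t+1}\dot P_{t+1}S_{t+1}\Phi_t .
\end{align*}
Backward induction from $\dot P_T=0$ yields $\op{\dot P_t}\le\tau^{T-t}$ and $\op{\dot K_t}\le\mathcal V\tau^{T-t-1}$.

For small $\epsilon$, apply the gains $K_t'=K_t(\theta+\epsilon\dot\theta)$ to the true system. Define $P_t'$ and $\tP_t'$ by $P_T'=Q_T$ and the first and third lines of \eqref{eq:riccati}, with $K_t'$ in place of $K_t$. Integrating out $w_{T-1},\dots,w_0$ by Lemma~\ref{lem:gauss}(a) shows that the cost is
\[
\frac12x_0^\top P_0'x_0-\frac1{2\gamma}\sum_{t=1}^T\log\det(I-\gamma P_t').
\]
Completing the square gives
\[
P_t'-P_t=(K_t'-K_t)^\top U_t(K_t'-K_t)+(A+BK_t')^\top(\tP_{t+1}'-\tP_{t+1})(A+BK_t').
\]
Hence $P_t'=P_t+\epsilon^2D_t+O(\epsilon^3)$, where $D_T=0$ and
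\[
D_t=\dot K_t^\top U_t\dot K_t+\Phi_t^\top S_{t+1}D_{t+1}S_{t+1}\Phi_t .
\]
A second backward induction gives $\op{D_t}\le2\tG^3\mathcal V^2\tau^{2(T-t-1)}\le\mathcal V^2\psi_t$. The second derivative of the cost at $\epsilon=0$ is therefore $x_0^\top D_0x_0+\sum_{t=1}^{T-1}\tr(S_tD_t)\le\kappa_0$.
\end{proof}

\section{Examples on the Hypotheses}\label{app:examples}

Both examples have $n=m=1$, $T=2$, $A=B=R=Q_T=1$, $Q=0$ and $\gamma=1/5$. Equation \eqref{eq:riccati} gives $\tP_2=5/4$, $K_1=-5/9$, $P_1=5/9$ and $K_0=-5/13$. So $\theta$ is admissible, $\gamma\tG=9/20<1$, and the rank condition holds because $K_0\ne K_1$. If $u_1=sx_1$, then Lemma~\ref{lem:gauss}(a) gives
\begin{equation}\label{eq:example}
\E\big[e^{\gamma(u_1^2+x_2^2)/2}\,\big|\,x_1\big]=\sqrt{5/4}\;e^{p(s)x_1^2/10},\qquad p(s)=s^2+\tfrac54(1+s)^2 .
\end{equation}

\begin{example}[The rank condition allows linear regret]\label{ex:rank}
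Run Algorithm~1 with $x_0=0$, $\theta^1=\theta$ and any $m_1$, and write $s_l=K_1(\theta^l)$. In epoch $l$ we have $z_0=0$, and $z_1$ is a multiple of $(1,s_l)^\top$. By \eqref{eq:ls}, $\theta^{l+1}=y\,(1,s_l)^\top$ for some real $y$, and so
\[
s_{l+1}=-\frac{5y^2s_l}{4+5y^2s_l^2}.
\]
Of any two consecutive epochs, at least one therefore has $s_l\ge0$, and then $p(s_l)\ge5/4$. Integrating \eqref{eq:example} over $x_1\sim\mathcal N(0,1)$ shows that each episode of such an epoch loses at least
\[
\frac52\log\frac{1-1/9}{1-1/4}>0.4 .
\]
If $N=(2^L-1)m_1$ with $L\ge2$, each of the last two epochs contains at least $N/4$ episodes. Hence $\Regret(N)\ge N/10$ on every run on which the algorithm is defined.
\end{example}

\begin{example}[Infinite losses]\label{ex:infinite}
Let $x_0=1$ and $\vartheta=(2,-1)^\top$. For this parameter, \eqref{eq:riccati} gives $K_1=10/9$, $P_1=20/9$ and $K_0=8/5$. So $\vartheta$ is admissible, and Assumption~\ref{as:id} holds with $\theta^1=\vartheta$. But $p(s)>5$ for $s>1$, and $x_1$ has variance one, so \eqref{eq:example} is not integrable. Thus $\Gap(\cdot,0)=\infty$ on a neighborhood of $\vartheta$, and Algorithm~1 started from $\vartheta$ has infinite regret. Exploration noise does not help, because the block of $W$ that belongs to $(w_0,w_1)$ in the proof of Proposition~\ref{prop:gap} does not depend on $\sigma$.

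Now run Algorithm~2 from any admissible $\theta^1$. The data $(u_0,x_1,u_1,x_2)$ of the first episode have a positive density on $\R^4$. The estimate $\theta^2$ is continuous in these data and equals $\vartheta$ at $(0,2,-1,5+\lambda)$. So the second episode has infinite loss with a positive probability that does not depend on $\delta$. The restriction to good episodes therefore cannot be dropped from Theorem~\ref{thm:sqrt}.
\end{example}

\end{document}
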